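\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumerate}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Leb}{Leb}

\title{Exact Confidence Sets for Multilevel Covariance Regression\\
by Signed Canonical Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel covariance regression relates covariates to the variance of a $p$-dimensional signal along a projection that is unknown and differs between clusters. Inference that treats the fitted projections as known can undercover severely. We show that the projections can be eliminated exactly. Subjects are paired, a score is formed from the least correlated canonical variates of their rescaled sums and differences, and its sign is set by a determinant. This score is symmetric at the true coefficient under three conditions. Given the rest of the signal, the standardized projected series are independent and equally distributed within pairs. Any random slopes are independent and symmetric. Their covariates have a common midpoint over the pairs of a cluster. Confidence sets with finite-sample coverage follow, for any number of clusters and without normality, temporal independence, or a model for the other $p-1$ dimensions. For white Gaussian projected series without random slopes, and under spectral separation, the test attains the parametric rate for $p$ up to a small multiple of the cluster size, however fast the number of clusters grows. If moreover $p$ is of smaller order and all subjects are paired about a common covariate midpoint in each cluster, it has the local power of an oracle that knows every projection. For the dominant component of $m$ two-group Gaussian clusters of fixed size, confidence sets of length $O(m^{-1/2})$ exist if and only if each group has at least $p$ observations, and the proposed set attains this length.
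\end{abstract}

\section{Introduction}
\label{sec:intro}

Functional connectivity between brain regions is measured by the covariance matrix of their fMRI time courses. A central aim of population neuroimaging is to learn how this matrix depends on age, sex, and other characteristics. A fitted subnetwork serves that aim only if the effect attached to it comes with a reliable statement of uncertainty. Such statements are hard to obtain, because the subnetwork is selected from the same data precisely for showing a large effect.

Covariance regression may target the whole matrix \citep{hoff2012} or a few projections of it. Covariate-assisted principal regression \citep{zhao2021} takes the second route and models the log variance of a projection linearly. Source power comodulation \citep{dahne2014} is a close relative in electrophysiology. After a longitudinal extension with one common projection \citep{zhao2024}, \citet{green2026} introduced the multilevel model (MCAP), in which each cluster has its own projection. They derive asymptotic normality when the projections are known, and consistency under an identifiability assumption when they are not. Their bootstrap holds the fitted projections fixed. Inference that accounts for these $m(p-1)$ estimated parameters is left open.

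This is an incidental parameter problem \citep{neyman1948}. Moment functions that are orthogonal to the nuisance parameters to a finite order reduce the bias, but still limit the number of clusters relative to their size. Functional differencing seeks moments with no bias at all. Such moments need not exist, and removing the bias generally costs information \citep{bonhomme2012,bonhomme2026}. For a single pair of Gaussian samples with a spiked covariance ratio, random matrix theory supplies asymptotic corrections in proportional dimension \citep{dharmawansa2014}. Non-Hermitian constructions remove the leading bias of outlying eigenvalues under heteroscedastic noise \citep{chen2021,bao2026}. These corrections are approximate, and their errors can accumulate over many clusters.

We construct an explicit cluster score whose distribution is exactly symmetric, and prove three results about it.
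\begin{enumerate}[(1)]
\item Under the separation and pairing conditions of Section~\ref{sub:method}, it yields finite-sample confidence sets. The projections and the remaining $p-1$ dimensions of the signal are arbitrary, and the projected series may be non-Gaussian and autocorrelated (Theorem~\ref{thm:exact}).
\item For white Gaussian projected series, fixed slopes, and a spectrally separated component, exactness need not cost power. When $p$ is of smaller order than the cluster size and the design is symmetrically paired, the test matches an oracle that knows all projections. No relation between the number and the size of the clusters is needed. The parametric rate persists when $p$ is a small multiple of the cluster size (Theorem~\ref{thm:power}).
\item The score is nonzero only if a cluster supplies at least $p$ pairs of observations. In the two-group Gaussian model, this is exactly the condition under which any method achieves root-$m$ inference (Theorem~\ref{thm:threshold}).
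\end{enumerate}

Several ingredients are classical. Comparing two variances through the correlation of sums and differences is due to \citet{pitman1939} and \citet{morgan1939}. Canonical correlations and determinantal measures of association are due to \citet{hotelling1936}. In shape analysis, a Gaussian configuration with a rank-deficient mean is known not to distinguish a shape from its reflection \citep{goodall1993}. Sign flipping of cluster statistics and of scores is studied by \citet{canay2017} and \citet{hemerik2020}. What appears to be new is that a determinant sign turns the smallest canonical correlation into a score that is both exactly symmetric and efficient.

Section~\ref{sec:motivation} describes the difficulty in the lifespan study that motivated MCAP. Section~\ref{sec:model} gives the model, the procedure, and the theorems. Section~\ref{sec:discussion} discusses their limits. All proofs are in the Appendix.

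\section{Motivation: Estimated Projections in Lifespan Studies}
\label{sec:motivation}

\citet{green2026} analyze $p=75$ regions in $m=17$ age clusters of the Human Connectome Project (HCP), with fixed effects for age and a random slope for sex. Their simulations show that the uncertainty in the projections cannot be ignored. With $p=20$, and about $100$ subjects per cluster and $100$ time points per subject, nominal $95\%$ intervals for a fixed effect have coverage $57.6\%$ by bootstrap and $40.9\%$ by the normal approximation.

One source of error is visible with two Gaussian groups of equal size. Along the true projection, the sample log variance ratio is unbiased for the group effect. Its maximum over all projections is almost surely larger. Averaging such maxima over clusters shrinks the standard error and leaves the bias in place. Real fMRI data add autocorrelation and large differences between subjects in the rest of the covariance matrix. It is therefore desirable to eliminate the projection by a symmetry that does not depend on these features.

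\section{Model and Methods}
\label{sec:model}

Section~\ref{sub:method} states the assumptions and Section~\ref{sub:algorithm} defines the score. Section~\ref{sub:inference} establishes exact coverage. Section~\ref{sub:asmp} treats power and the minimal cluster size.

Let $Y_{ij}\in\R^{T_{ij}\times p}$ hold the time courses of subject $j$ in cluster $i$, for $i=1,\dots,m$. The covariate $x_{ij}\in\R^{q}$ excludes the intercept, and its subvector $x_{2ij}$, possibly empty, carries a random slope $\vartheta_i$. The model is
\begin{equation}\label{eq:model}
Y_{ij}=\exp(\mu_{ij}/2)\,e_{ij}a_i^\top+Z_{ij},\qquad
\mu_{ij}=\beta_{0i}+x_{ij}^\top\beta+x_{2ij}^\top\vartheta_i,
\end{equation}
where $a_i^\top\gamma_i=1$ and $Z_{ij}\gamma_i=0$ for an unknown projection $\gamma_i\in\R^p$. Thus $Y_{ij}\gamma_i=\exp(\mu_{ij}/2)e_{ij}$. We call $e_{ij}\in\R^{T_{ij}}$ the \emph{source} and $Z_{ij}$ the \emph{background}.

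\subsection{Methods}
\label{sub:method}

In each cluster, choose disjoint ordered pairs $(j,j')$ of subjects with equal scan lengths. The choice may depend on the covariates and on the coefficient value being tested, but not on the outcomes. Let $K_i$ be the sum of the scan lengths over the pairs, counting each pair once. Let $\cF$ be the $\sigma$-field generated by the covariates and by all $\gamma_i$, $a_i$, and $Z_{ij}$.

\begin{assumption}\label{assum:exact}
Conditionally on $\cF$:
\begin{description}
\item[(B1)] All $\vartheta_i$ and $e_{ij}$ are mutually independent, and $\vartheta_i$ has the same law as $-\vartheta_i$.
\item[(B2)] The two sources in each pair have the same law.
\item[(B3)] Within a cluster, $x_{2ij}+x_{2ij'}$ is the same for all pairs $(j,j')$.
\end{description}
\end{assumption}

Nothing is assumed about the intercepts, the projections, or the law of the backgrounds. If the sources are independent of the backgrounds, they may have any common law. This allows heavy tails, autocorrelation, and a subject-level error in the log variance. Condition (B3) is empty without random slopes. For a random sex effect it holds whenever males are paired with females.

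The Gaussian MCAP model has independent rows $\mathcal N(0,\Sigma_{ij})$ with $\log(\gamma_i^\top\Sigma_{ij}\gamma_i)=\mu_{ij}$. Suppose in addition that the direction of $\Sigma_{ij}\gamma_i$ does not depend on $j$. Taking $a_i=e^{-\mu_{ij}}\Sigma_{ij}\gamma_i$ then gives~\eqref{eq:model} with white sources independent of the backgrounds. Conditions (B1) and (B2) follow if the random slopes are independent of the $\gamma_i$, the $a_i$, and the background covariances. The requirement on $\Sigma_{ij}\gamma_i$ is a real restriction. It holds when $\gamma_i$ is a common eigenvector within its cluster, as in the simulation design of \citet{green2026}. For a cluster with just two covariance matrices and a nonzero effect, it follows from their generalized eigenvector condition (A4).

\subsection{Algorithm}
\label{sub:algorithm}

The canonical correlations of two $K\times p$ matrices of rank $p$ are the singular values of the orthogonal projection from one column space to the other. The canonical variates are the corresponding unit singular vectors in $\R^K$. Algorithm~\ref{alg:score} defines the score of a cluster at a candidate value $b$ of $\beta$.

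\begin{algorithm}[ht]
\caption{\label{alg:score}The signed canonical score $\xi_i(b)$.}
\begin{algorithmic}[1]
\State Stack the matrices $\exp(-x_{ij}^\top b/2)Y_{ij}$ of the first members of the pairs into $U\in\R^{K_i\times p}$. Stack those of the second members, in the same order, into $U'$. Put $\Delta_{ik}=x_{ij}-x_{ij'}$ for the pair that supplies row $k$.
\State Set $D=(U-U')/\sqrt2$ and $S=(U+U')/\sqrt2$. If $\det(D^\top S)=0$, return $\xi_i(b)=0$.
\State Find the canonical variates $\hat d\in\col(D)$ and $\hat s\in\col(S)$ of the smallest canonical correlation $\hat\rho=\hat d^\top\hat s>0$.
\State With $\nu_i=K_i-p+1$, return
\[
\xi_i(b)=\frac{\nu_i}{2}\,\sgn\det(D^\top S)\sum_{k=1}^{K_i}\Delta_{ik}\hat d_k\hat s_k .
\]
If $\hat\rho$ is repeated, average this expression over an orthonormal basis of its pairs of variates.
\end{algorithmic}
\end{algorithm}

The average in Step~4 is a normalized trace, so it does not depend on the basis. The cost is $O(K_ip^2+p^3)$, and no nonconvex optimization is involved. For a single binary covariate with $\Delta_{ik}=1$, the score is $\nu_i/2$ times the signed correlation $\sgn\det(D^\top S)\hat\rho$.

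\subsection{Inference}
\label{sub:inference}

For $\sigma\in\{-1,1\}^m$, write $\xi_i=\xi_i(b)$ and define
\[
Q(\sigma)=\Big(\sum_i\sigma_i\xi_i\Big)^{\!\top}\Big(\sum_i\xi_i\xi_i^\top\Big)^{\!+}\Big(\sum_i\sigma_i\xi_i\Big),\qquad
\mathsf p(b)=2^{-m}\#\{\sigma:Q(\sigma)\ge Q(\mathbf 1)\},
\]
where $+$ denotes the Moore--Penrose inverse. For a fixed $\alpha\in(0,1)$, the confidence set is $\cC=\{b:\mathsf p(b)>\alpha\}$.

\begin{theorem}\label{thm:exact}
Under model~\eqref{eq:model} and Assumption~\ref{assum:exact}, the scores $\xi_1(\beta),\dots,\xi_m(\beta)$ are independent given $\cF$, and each has the same conditional law as its negative. Consequently, for all $m$, $p$, and $K_1,\dots,K_m$,
\[
\PP(\beta\in\cC\mid\cF)\ge1-\alpha .
\]
If $Q$ almost surely takes $2^{m-1}$ distinct values at $b=\beta$, then $\mathsf p(\beta)$ is uniform on the multiples of $2^{1-m}$ in $(0,1]$.
\end{theorem}

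The proof, in Section~\ref{app:exact}, exchanges the sources within all pairs and leaves the backgrounds where they are. The analyst cannot perform this exchange without knowing $\gamma_i$, but knows its effect. It preserves the column spaces of $D$ and $S$ and reverses the sign of $\det(D^\top S)$.

Pairing within clusters cancels the intercept and all cluster-level covariates. When the projection is an ordinary eigenvector, a simulated partner restores them.

\begin{corollary}\label{cor:level}
Suppose that $a_i=\gamma_i$. Given $\cF$, let the vectors $(\beta_{0i}-\beta_0,\vartheta_i)$ be centrally symmetric, let $e_{ij}\sim\mathcal N(0,I)$, and let all of these be independent. In each cluster, take subjects with a common value of $x_{2ij}$ and stack $\exp\{-(b_0+x_{ij}^\top b)/2\}Y_{ij}$ into $U$. Let $U'$ be an independent standard Gaussian matrix, and put $\Delta_{ik}=(1,x_{ij}^\top)^\top$. Then Steps 2--4 of Algorithm~\ref{alg:score} give scores for which the conclusions of Theorem~\ref{thm:exact} hold at $(b_0,b)=(\beta_0,\beta)$.
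\end{corollary}

\subsection{Asymptotic properties}
\label{sub:asmp}

An arbitrary background may itself contain a component with coefficient $b$. In that case Theorem~\ref{thm:exact} says that $\cC$ covers $b$ too. Power at $b$ therefore requires a condition on the background.

\textit{Growing clusters.}
Let the columns of $\Gamma\in\R^{p\times(p-1)}$ span $a_i^\perp$. Form $V$ and $V'$ as in Step~1, with $Z_{ij}\Gamma$ in place of $Y_{ij}$, and put $V_\pm=(V\pm V')/\sqrt2$. Cluster $i$ is \emph{separated at $b$} if $\det(V_-^\top V_+)>0$ and the canonical correlations $\rho_{i1},\dots,\rho_{i,p-1}$ of $V_-$ and $V_+$ are all at least a fixed $\rho\in(0,1)$. We consider sequences of problems in which $m$, $K$, $p$, $b$, and $\beta$ may all vary.

\begin{assumption}\label{assum:power}
For fixed $q$, $\rho$, and positive constants $c_1,C_1$:
\begin{description}
\item[(C1)] There are no random slopes, and given $\cF$ all source entries are independent $\mathcal N(0,1)$.
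\item[(C2)] $\|x_{ij}\|\le C_1$, $K\le K_i\le C_1K$, $p\le(1-c_1)K$, and $J^\circ:=\frac14\sum_{i,k}\Delta_{ik}\Delta_{ik}^\top\succeq c_1mKI_q$.
\item[(C3)] The number of clusters that are not separated at $b$ is $o_P(m/K)$.
\end{description}
\end{assumption}

A sufficient condition for separation is
\begin{equation}\label{eq:dominance}
V^\top V-V'^\top V'\succeq\rho\,(V^\top V+V'^\top V')\succ0 .
\end{equation}
Indeed, it gives $(V_-z)^\top V_+z\ge\rho\|V_-z\|\|V_+z\|$ for all $z$, and it makes the symmetric part of $V_-^\top V_+$ positive definite. Suppose that the rows of $V$ and $V'$ are independent centered Gaussian vectors, each with covariance at most a constant times their average covariance. Suppose also that~\eqref{eq:dominance} holds in expectation with $2\rho$ in place of $\rho$. For small $p/K$, Bernstein's inequality on a $1/4$-net of the sphere shows that~\eqref{eq:dominance} fails with probability $O(e^{-cK})$, so (C3) holds for every $m$. With two groups and the reference group listed first, the population inequality says that all background variance ratios are below $e^b$ by a fixed factor.

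\begin{theorem}\label{thm:power}
Let Assumption~\ref{assum:power} hold, put $h=\beta-b$, and let $m,K\to\infty$ at any relative speed.
\begin{enumerate}[(i)]
\item There is $c_0>0$, depending only on $q,\rho,c_1,C_1$, such that $\PP(b\in\cC)\to0$ whenever $p\le c_0K$, $\|h\|\le c_0$, and $mK\|h\|^2\to\infty$.
\item If $p=o(K)$ and $mK\|h\|^2=O(1)$, then with $J=J^\circ$,
\begin{equation}\label{eq:power}
\PP(b\notin\cC\mid\cF)=\PP\{\chi^2_q(\lambda)>\chi^2_{q,1-\alpha}\}\big|_{\lambda=h^\top Jh}+o_P(1),
\end{equation}
where $\lambda$ is the noncentrality parameter.
\item Suppose that $q=1$ and that all $\Delta_{ik}$ equal the same $\Delta\in\{-1,1\}$. If $mK\|h\|^2=O(1)$, then~\eqref{eq:power} holds without the condition $p=o(K)$, with
\[
J=J^*:=\frac14\sum_{i\ \mathrm{separated}}\frac{\nu_i^2}{\nu_i+\sum_{l=1}^{p-1}(\rho_{il}^{-2}-1)} .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:power}. Consider an oracle that observes every $Y_{ij}\gamma_i$ and treats the intercepts as free parameters. Its efficient information for $\beta$ is
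\[
J^{\mathrm{or}}=\frac12\sum_{i,j}T_{ij}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top ,
\]
where $\bar x_i$ is the cluster mean weighted by scan length. If every subject is paired and every pair has midpoint $\bar x_i$, as in a balanced two-group design, then $J^\circ=J^{\mathrm{or}}$. The exact test then has the local power of the oracle's efficient score test. No limit on $m$ arises because, at the true coefficient, the difference between the two scores has mean exactly zero in every cluster.

Averaging over pairings recovers the oracle information in other designs. The averaged score keeps its exact zero mean, although its calibration is only asymptotic.

\begin{corollary}\label{cor:average}
Let cluster $i$ have $2K_i$ rows in all. Let $\bar\xi_i(b)$ be the average of the score over all perfect matchings of these rows, with each pair ordered by a rule based on the covariates and $b$. Assume (C1), and (C2) with $J^{\mathrm{or}}$ in place of $J^\circ$. Assume also that the fractions of matchings that are not separated at $b$ sum over clusters to $o_P(m/K)$. If $K\to\infty$, $p=o(K)$, and $mK\|h\|^2=O(1)$, then for any sequence $m\ge1$,
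\[
2(J^{\mathrm{or}})^{-1/2}\sum_i\bar\xi_i(b)-(J^{\mathrm{or}})^{1/2}h\overset{\mathcal D}{\longrightarrow}\mathcal N(0,I_q).
\]
\end{corollary}

\textit{Clusters of fixed size.}
Now fix $p$ and group sizes $N_0,N_1\ge1$, and let only $m$ grow. The clusters are independent. Given $\vartheta_i\sim\mathcal N(0,\omega^2)$, cluster $i$ has $N_g$ independent rows from $\mathcal N(0,\Sigma_{ig})$ for $g=0,1$, where
\begin{equation}\label{eq:two}
\Sigma_{i0}=G_i^\top G_i,\qquad
\Sigma_{i1}=G_i^\top\diag\big(e^{\beta+\vartheta_i},e^{\ell_{i2}},\dots,e^{\ell_{ip}}\big)G_i .
\end{equation}
The nuisance parameter $\eta_i=(G_i,\ell_{i2},\dots,\ell_{ip})$ ranges over a compact set $\mathcal H\subset GL_p(\R)\times\R^{p-1}$ with nonempty interior. The coefficient lies in a compact interval $\cI$ of positive length whose lower end exceeds every $\ell_k$ in $\mathcal H$. The margin may be arbitrarily small. For $\omega=0$, the number $e^\beta$ is the largest generalized eigenvalue in every cluster. We pair $K=\min(N_0,N_1)$ rows of group 1, listed first, with $K$ rows of group 0. Treating rows as subjects, Assumption~\ref{assum:exact} holds.

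\begin{theorem}\label{thm:threshold}
Consider model~\eqref{eq:two}.
\begin{enumerate}[(i)]
\item If $\min(N_0,N_1)\ge p$, then for each $\omega\ge0$ there is $C<\infty$ such that $\E\Leb(\cC\cap\cI)\le Cm^{-1/2}$ for all $m$, all $\beta\in\cI$, and all $\eta_1,\dots,\eta_m\in\mathcal H$.
\item Let $\min(N_0,N_1)<p$ and $\omega=0$. Let $\cC'_m$ be any jointly measurable confidence sets with coverage at least $1-\alpha$ on $\cI\times\mathcal H^m$. Then at every interior point $\beta$ of $\cI$,
\[
\sqrt m\sup_{\eta_1,\dots,\eta_m\in\mathcal H}\E\Leb(\cC'_m\cap\cI)\longrightarrow\infty .
\]
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:threshold}. Part (i) gives root-$m$ inference in a regime where no individual projection can be estimated consistently, and it allows random slopes. Part (ii) holds however small the set $\mathcal H$ is.

\section{Discussion}
\label{sec:discussion}

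When each projection separates a source from its background, inference on the coefficients of a multilevel covariance regression does not require accurate estimates of the projections. A hidden exchange of sources gives an exactly symmetric score. Under the Gaussian and spectral conditions above, the same score is efficient in large clusters, and it remains informative down to the smallest two-group clusters that permit root-$m$ inference. The HCP design meets the design requirements: scan lengths agree within clusters, the random slope belongs to a binary covariate, and every cluster supplies at least $12\times229$ pairs of rows for $p=75$. The distributional conditions would need to be assessed on the data, and no numerical study is reported here.

The results have limits. First, coverage relies on (B2), which can fail if a subject-level factor scales the source and the background together. Second, $\cC$ is a joint set and need not be connected. It may include values of $b$ at which the background resembles a component, and our power bounds exclude those values. Third, oracle efficiency is proved only for white Gaussian sources with fixed slopes. We do not claim that $J^*$ is optimal in proportional dimension, and Corollary~\ref{cor:level} concerns coverage only. Finally, inference on the mean direction of the projections and on their concentration is not addressed.

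\appendix
\section*{Appendix}

Throughout, $c$ and $C$ are positive constants that depend only on the fixed quantities in the statement being proved. The cluster index is dropped when one cluster is considered.

\section{Theory and Proof}

\subsection{Proof of Theorem~\ref{thm:exact} and Corollary~\ref{cor:level}}
\label{app:exact}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Condition on $\cF$ and take $b=\beta$. Let $\bar x_2$ be the common midpoint in (B3), and put $\theta=\exp\{(\beta_{0i}+\bar x_2^\top\vartheta)/2\}>0$. Let $u$ and $u'$ stack, over the pairs, the vectors
\[
\exp\{(x_{2j}-x_{2j'})^\top\vartheta/4\}\,e_j
\quad\text{and}\quad
\exp\{-(x_{2j}-x_{2j'})^\top\vartheta/4\}\,e_{j'} .
\]
Put $d=(u-u')/\sqrt2$ and $s=(u+u')/\sqrt2$. The matrix $[\gamma,\Gamma]$ is invertible because $a^\top\gamma=1$ and $a^\top\Gamma=0$. By~\eqref{eq:model},
\[
D[\gamma,\Gamma]=[\theta d,V_-],\qquad S[\gamma,\Gamma]=[\theta s,V_+].
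\]
Multiplying $D$ and $S$ on the right by the same invertible matrix changes neither their column spaces nor the sign of $\det(D^\top S)$. The score may therefore be computed from
\begin{equation}\label{eq:reduced}
D=[d,V_-],\qquad S=[s,V_+],
\end{equation}
where $V_\pm$ are $\cF$-measurable. Independence of the scores now follows from (B1).

Replace $\vartheta$ by $-\vartheta$ and exchange $e_j$ with $e_{j'}$ in every pair. By (B1) and (B2), this preserves the conditional law. It exchanges $u$ and $u'$, and so maps $(d,s)$ to $(-d,s)$. In~\eqref{eq:reduced}, both column spaces are unchanged and the first row of $D^\top S$ is negated. Hence $\xi$ becomes $-\xi$.

The joint law of the scores is thus unchanged if they are multiplied by independent uniform signs $\sigma^*$. This multiplication preserves $\sum_i\xi_i\xi_i^\top$ and the multiset of values of $Q$. The observed statistic becomes $Q(\sigma^*)$, a uniform draw from that multiset. Its upper-tail proportion is at most $\alpha$ with probability at most $\alpha$. Since $Q(\sigma)=Q(-\sigma)$, the last claim follows as well.
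\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:level}]
Here $\|\gamma\|=1$, so $e'=U'\gamma$ is standard Gaussian and independent of $V'=U'\Gamma$. Condition also on $V'$. The variable $t=\beta_{0i}-\beta_0+x_2^\top\vartheta$ is symmetric and is common to the rows used. With $e$ the stacked sources, the reduction~\eqref{eq:reduced} holds with $\theta=\exp(t/4)$, $u=\exp(t/4)e$, and $u'=\exp(-t/4)e'$. The map $(t,e,e')\mapsto(-t,e',e)$ preserves the law and exchanges $u$ and $u'$. The rest of the proof is unchanged.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:power} and Corollary~\ref{cor:average}}
\label{app:power}

For a separated cluster, let $P_\pm$ be the orthogonal projections onto $\col(V_\pm)$, and define
\[
\Pi=I-V_+(V_-^\top V_+)^{-1}V_-^\top .
\]
Then $\Pi^2=\Pi$, $\Pi V_+=0$, and $\Pi^\top V_-=0$. The matrix $\Pi$ depends only on the two column spaces. Using the canonical variates as their bases gives
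\begin{equation}\label{eq:Pi}
\|\Pi\|\le2/\rho,\qquad \tr\Pi=\nu,\qquad
f:=\|\Pi\|_F^2=\nu+\sum_l(\rho_l^{-2}-1).
\end{equation}
Under (C2), $\nu\asymp f\asymp K$ and $|\nu/f-1|\le Cp/K$. For a diagonal matrix $A$, write $\psi_A=\sgn\det(D^\top S)\,\hat d^\top A\hat s$, with the conventions of Algorithm~\ref{alg:score}.

\begin{lemma}\label{lem:geometry}
Let $D,S$ be as in~\eqref{eq:reduced} for a separated cluster, and suppose $d^\top\Pi s\ne0$. Put $d_0=\Pi^\top d/\|\Pi^\top d\|$, $s_0=\Pi s/\|\Pi s\|$, and $\zeta=d_0^\top s_0$. If $\|A\|\le1$, then
\begin{align*}
|\psi_I-\zeta|&\le C\zeta^2,\\
|\psi_A-d_0^\top As_0|&\le C|\zeta|\big(|\zeta|+|d_0^\top As_0|+\|P_+Ad_0\|+\|P_-As_0\|\big),
\end{align*}
where $C$ depends only on $\rho$.
\end{lemma}

\begin{proof}
The left sides are at most $2$, so we may assume that $|\zeta|$ is below a small constant depending on $\rho$. The Schur complement formula gives $\det(D^\top S)=\det(V_-^\top V_+)\,d^\top\Pi s$, which has the sign of $\zeta$.

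Let $\mathcal T:\col(S)\to\col(D)$ be the orthogonal projection. For $v\in\col(V_+)$, we have $\|\mathcal Tv\|\ge\|P_-v\|\ge\rho\|v\|$. Hence $p-1$ singular values of $\mathcal T$ are at least $\rho$.

Let $n$ be the unit vector along $(I-P_-)d$. Then $\Pi n=n$ and $d_0=\Pi^\top n/\|\Pi^\top n\|$. It follows that
\[
n^\top d_0=1/\|\Pi^\top n\|\ge\rho/2,\qquad
n^\top s_0=n^\top\Pi s_0=\zeta/(n^\top d_0).
\]
The vector $s_0$ lies in $\col(S)$ and is orthogonal to $\col(V_-)$, so
\begin{equation}\label{eq:Ts}
\mathcal Ts_0=\zeta\,n/(n^\top d_0).
\end{equation}
Thus $\|\mathcal Ts_0\|\le2|\zeta|/\rho$. The smallest singular value is therefore simple, and the component of $s_0$ orthogonal to $\hat s$ has norm at most $2|\zeta|/\rho^2$. Interchanging $D$ and $S$ gives the same bound for $d_0$ and $\hat d$.

Choose signs so that $\tilde d=\pm\hat d$ and $\tilde s=\pm\hat s$ are within $C|\zeta|$ of $d_0$ and $s_0$. The adjoint of $\mathcal T$ maps $\tilde d$ to $(\tilde d^\top\tilde s)\tilde s$. Taking the inner product of~\eqref{eq:Ts} with $\tilde d$ gives
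\[
(\tilde d^\top\tilde s)(\tilde s^\top s_0)=\zeta\,\frac{n^\top\tilde d}{n^\top d_0},
\qquad\text{so}\qquad
\tilde d^\top\tilde s=\zeta\{1+O(|\zeta|)\}.
\]
In particular, $\tilde d^\top\tilde s$ has the sign of $\det(D^\top S)$. Hence $\psi_A=\tilde d^\top A\tilde s$, and the first bound follows.

Write $\tilde s-s_0=ts_0+v$ with $v\in\col(V_+)$. Since $ts_0=\Pi(\tilde s-s_0)$, both $|t|$ and $\|v\|$ are at most $C|\zeta|$. Likewise $\tilde d-d_0=t'd_0+v'$ with $v'\in\col(V_-)$ and $|t'|+\|v'\|\le C|\zeta|$. The second bound follows from
\[
\tilde d^\top A\tilde s-d_0^\top As_0
=(t+t')d_0^\top As_0+d_0^\top Av+v'^\top As_0+(\tilde d-d_0)^\top A(\tilde s-s_0).\qedhere
\]
\end{proof}

Now assume (C1) and (C2), and condition on $\cF$. At the tested value $b$, the reduction~\eqref{eq:reduced} holds with independent entries $u_k\sim\mathcal N(0,e^{x_j^\top h})$ and $u'_k\sim\mathcal N(0,e^{x_{j'}^\top h})$. Write $\E_h$ for expectation under this law, with $V_\pm$ held fixed. Define
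\[
\xi^\circ=\frac12\sum_k\Delta_kd_ks_k,\qquad
\xi^*=\frac{\nu\Delta}{2f}\,d^\top\Pi s .
\]
The second expression is used only in the setting of part (iii), and is replaced by zero if the cluster is not separated. Put $\tau=K^{-1/2}+\|h\|$.

\begin{lemma}\label{lem:remainder}
Let $R=\xi-\xi^\circ$ and $\varepsilon=\tau+\sqrt{p/K}$. Alternatively, in the setting of part (iii), let $R=\xi-\xi^*$ and $\varepsilon=\tau$. Put $\delta=\varepsilon+\sqrt K\,1\{\text{not separated}\}$. For $\|h\|\le1$ and all large $K$,
\[
(\E_h\|R\|^2)^{1/2}\le CK\tau\delta,\qquad \|\E_hR\|\le CK\|h\|\delta .
\]
\end{lemma}

\begin{proof}
Write $|\cdot|_r$ for the $L^r$ norm under $\E_h$. The pairs $(d_k,s_k)$ are independent and Gaussian, with variances $1+O(\|h\|)$ and covariance
\begin{equation}\label{eq:cov}
\E_hd_ks_k=\Delta_k^\top h/2+O(\|h\|^2).
\end{equation}
A centered quadratic form in $(d,s)$ has $L^4$ norm at most $C$ times the Frobenius norm of its matrix. If $\|B\|\le C$ and $B$ has rank at most $r\le CK$, then $\|B\|_F\le C\sqrt r$ and $\sum_k|B_{kk}|\le Cr$. Therefore
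\begin{equation}\label{eq:bilinear}
|d^\top Bs|_4\le C(\sqrt r+r\|h\|)\le C\sqrt{rK}\,\tau .
\end{equation}
In particular, $\xi^\circ$ and $\xi^*$ have $L^4$ norm at most $CK\tau$. Also $\|\xi\|\le CK$ always. Since $K\tau\sqrt K\ge K$, the first bound holds for a cluster that is not separated.

Suppose the cluster is separated. The same quadratic form estimate shows that $\|\Pi s\|^2/f-1$ and $\|\Pi^\top d\|^2/f-1$ have $L^4$ norm at most $C\tau$. Let $\mathcal E$ be the event that both are at most $1/2$ in absolute value. Then $\PP(\mathcal E^c)\le C\tau^4$, and H\"older's inequality gives $|R1_{\mathcal E^c}|_2\le CK\tau^2$.

In this paragraph all variables are restricted to $\mathcal E$. The ratio $w=f/(\|\Pi s\|\|\Pi^\top d\|)$ is at most $2$, and $|w-1|_4\le C\tau$. Let $A$ be the diagonal matrix formed from one coordinate of the $\Delta_k$. By~\eqref{eq:bilinear}, the variables
\[
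\zeta=w\,d^\top\Pi s/f,\qquad d_0^\top As_0=w\,d^\top\Pi A\Pi s/f
\]
have $L^4$ norm at most $C\tau$. Because $P_\pm$ have rank $p-1$, the variables $\|P_+Ad_0\|$ and $\|P_-As_0\|$ have $L^4$ norm at most $C\sqrt{p/K}$. Almost surely $d^\top\Pi s\ne0$, so Lemma~\ref{lem:geometry} and H\"older's inequality give
\[
|\psi_I-d^\top\Pi s/f|_2\le C\tau^2,\qquad
|\psi_A-d^\top\Pi A\Pi s/f|_2\le C\tau\big(\tau+\sqrt{p/K}\big).
\]
The first inequality settles the case $R=\xi-\xi^*$. For the other case, $\Pi A\Pi-A$ has bounded norm and rank at most $2p$. Hence~\eqref{eq:bilinear} and $|\nu/f-1|\le Cp/K$ give
\[
\big|(\nu/f)\,d^\top\Pi A\Pi s-d^\top As\big|_2\le CK\tau\sqrt{p/K}.
\]
This proves the first bound of the lemma.

If $\|h\|\ge K^{-1/2}$, then $\tau\le2\|h\|$ and the second bound follows from the first. Otherwise, let $L$ be the likelihood ratio of $(u,u')$ under $h$ relative to $0$. A coordinate of variance $v<2$ contributes the factor $\{1-(v-1)^2\}^{-1/2}$ to $\E_0L^2$, so $\E_0(L-1)^2\le CK\|h\|^2$. The remainder $R$ changes sign under $d\mapsto-d$, whatever $V_\pm$ may be, so $\E_0R=0$. Applying the first bound at $h=0$,
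\[
\|\E_hR\|=\|\E_0R(L-1)\|\le C\sqrt K\,\delta\cdot\sqrt K\,\|h\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
By (C3), there are $\cF$-events of probability tending to one on which $\bar\delta^2:=m^{-1}\sum_i\delta_i^2\le2\varepsilon^2+o(1)$, with a deterministic $o(1)$. We argue conditionally along an arbitrary sequence of points in these events. Lemma~\ref{lem:remainder} gives
\begin{equation}\label{eq:sum}
\sum_i\E_h\|R_i\|^2\le CmK^2\tau^2\bar\delta^2,\qquad
\Big\|\sum_i\E_hR_i\Big\|\le CmK\|h\|\bar\delta .
\end{equation}

\textit{Part (i).} By~\eqref{eq:cov} and~\eqref{eq:sum},
\[
\sum_i\E_h\xi_i=J^\circ h+O\{mK\|h\|(\|h\|+\bar\delta)\}.
\]
For small $c_0$, this eventually has norm at least $cmK\|h\|$. On the other hand,
\[
\sum_i\E_h\|\xi_i\|^2\le CmK^2\tau^2=o(m^2K^2\|h\|^2),
\]
because $m\to\infty$ and $mK\|h\|^2\to\infty$. By independence and the inequalities of Chebyshev and Markov,
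\[
Q(\mathbf 1)\ge\Big\|\sum_i\xi_i\Big\|^2\Big/\sum_i\|\xi_i\|^2\longrightarrow\infty
\]
in probability. The average of $Q(\sigma)$ over $\sigma$ is the rank of $\sum_i\xi_i\xi_i^\top$. Hence
\begin{equation}\label{eq:markov}
\mathsf p(b)\le q/Q(\mathbf 1),
\end{equation}
which proves (i).

\textit{Parts (ii) and (iii).} Now $\tau\le CK^{-1/2}$ and $\bar\delta\to0$. By~\eqref{eq:sum} and independence,
\[
\sum_iR_i=o_P(\sqrt{mK}),\qquad \sum_i\|R_i\|^2=o_P(mK).
\]
Let $J_i$ be the contribution of cluster $i$ to $J$. By~\eqref{eq:Pi} and~\eqref{eq:cov}, the leading term $\xi_i^\circ$ or $\xi_i^*$ has mean $J_ih+O(K\|h\|^2)$, covariance $J_i+O(K\|h\|)$, and fourth moment $O(K^2)$. All eigenvalues of $J$ are of order $mK$. Lyapunov's theorem and the fourth moment bound, together with the remainder estimates, give
\[
J^{-1/2}\Big(\sum_i\xi_i-Jh\Big)\overset{\mathcal D}{\to}\mathcal N(0,I_q),\qquad
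J^{-1/2}\sum_i\xi_i\xi_i^\top J^{-1/2}\overset{\mathcal P}{\to}I_q,\qquad
\max_i\frac{\|\xi_i\|}{\sqrt{mK}}\overset{\mathcal P}{\to}0 .
\]
By the last two limits and Lindeberg's theorem, the law of $Q(\sigma)$ under uniform signs converges in probability to $\chi_q^2$. By the first two, $Q(\mathbf 1)$ converges in law to $\chi^2_q(\lambda)$ along every subsequence on which $h^\top Jh\to\lambda$. Since $h^\top Jh$ is bounded, \eqref{eq:power} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:average}]
Under (C1), rows may be treated as subjects, so Lemma~\ref{lem:remainder} applies to every matching. By Jensen's inequality, \eqref{eq:sum} holds for the averaged remainders, with $\delta_i^2$ averaged over matchings. Their sum is therefore $o_P(\sqrt{mK})$.

Index the $N=2K_i$ rows by $t$, write $u_t$ for the rescaled source in row $t$, and let $t'$ be its partner. Since $d_ks_k=(u_k^2-u_k'^2)/2$, we have $\xi^\circ=\frac14\sum_t(x_t-x_{t'})u_t^2$. The partner is uniform on the other $N-1$ rows, so the average of $2\xi^\circ$ over matchings is
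\[
\frac{N}{N-1}\cdot\frac12\sum_t(x_t-\bar x_i)u_t^2 .
\]
The sum over clusters has mean $J^{\mathrm{or}}h+o(\sqrt{mK})$ and covariance $J^{\mathrm{or}}+o(mK)$. Lyapunov's theorem over the independent rows completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:threshold}}
\label{app:threshold}

Write $\psi=\sgn\det(D^\top S)\hat\rho$, so that $\xi=\nu\psi/2$ and $|\psi|\le1$.

\begin{lemma}\label{lem:positive}
Let $K\ge p$. Suppose that the pairs $(D_{tk},S_{tk})$, for $t\le K$ and $k\le p$, are independent centered bivariate normal, with a law depending only on $k$ and correlation $r_k\in(-1,1)$. Then $\E\psi$ is a function of $(r_1,\dots,r_p)$ that is odd in each argument. If all $r_k\ge0$, then
\[
\E\psi\ge c\prod_kr_k(1-r_k^2)^{K/2},
\]
where $c>0$ depends only on $K$ and $p$.
\end{lemma}

\begin{proof}
Scaling one column of $D$ or $S$ by a positive number preserves $\psi$, and negating one column negates $\psi$. This proves the first claim. Scale the $k$th columns to have variance $(1-r_k^2)^{-1}$, and put $B=\diag(r_1,\dots,r_p)$ and $M=D^\top S$. With $\E_0$ denoting expectation for independent standard Gaussian $D$ and $S$,
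\[
\E\psi=\prod_k(1-r_k^2)^{K/2}\;\E_0\big[\hat\rho\,\sgn\det(M)\exp\{\tr(BM)\}\big].
\]
Under $\E_0$ we may multiply $D$ and $S$ on the right by independent Haar orthogonal matrices. This preserves $\hat\rho$. Given the original matrices, the new $M$ has the law of $O_1\Lambda O_2^\top$, where $\Lambda$ holds the singular values of the original $M$ and $O_1,O_2$ are independent Haar matrices. Put $\Phi(O)=B^{1/2}O\Lambda^{1/2}$, so that $\tr(BO_1\Lambda O_2^\top)=\langle\Phi(O_1),\Phi(O_2)\rangle$. Expanding the exponential,
\[
\E_{O_1,O_2}\big[\det(O_1)\det(O_2)\,e^{\langle\Phi(O_1),\Phi(O_2)\rangle}\big]
=\sum_{n\ge0}\frac1{n!}\big\|\E_O[\det(O)\Phi(O)^{\otimes n}]\big\|^2 .
\]
Every term is nonnegative. By the Leibniz formula, $\det\Phi=\langle w,\Phi^{\otimes p}\rangle$ for a tensor $w$ with $\|w\|^2=p!$. Moreover $\det(O)\det\Phi(O)=(\det B\det\Lambda)^{1/2}$. By Cauchy--Schwarz, the term $n=p$ is at least $\det B\det\Lambda/(p!)^2$. The claim follows with $c=\E_0[\hat\rho\,|\det M|]/(p!)^2$, which is positive because $K\ge p$.
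\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
\textit{Part (i).} Fix $b\in\cI$ and put $h=\beta-b$. Given $\vartheta_i$, Lemma~\ref{lem:positive} applies to $DG_i^{-1}$ and $SG_i^{-1}$, with
\[
r_1=\tanh\{(h+\vartheta_i)/2\},\qquad r_k=\tanh\{(\ell_{ik}-b)/2\}\quad(k\ge2).
\]
The latter correlations lie in a compact subset of $(-1,0)$. Thus $(-1)^{p-1}\E(\psi_i\mid\vartheta_i)=\phi_i(h+\vartheta_i)$, where $\phi_i$ is odd and
\[
\phi_i(t)\ge c\tanh(t/2)\{\cosh(t/2)\}^{-K}\qquad(t\ge0).
\]
Let $h>0$, and recall that $h$ is bounded. If $\omega=0$, then $\phi_i(h)\ge ch$. If $\omega>0$ and $\varphi_\omega$ is the $\mathcal N(0,\omega^2)$ density, then
\[
\E\phi_i(h+\vartheta_i)=2e^{-h^2/(2\omega^2)}\int_0^\infty\phi_i(t)\sinh(th/\omega^2)\varphi_\omega(t)\,dt\ge ch .
\]
Negative $h$ follows by oddness. Hence $|\sum_i\E\psi_i|\ge cm|h|$, while $\operatorname{Var}(\sum_i\psi_i)\le m$. By~\eqref{eq:markov}, $b\in\cC$ implies $|\sum_i\psi_i|\le\sqrt{m/\alpha}$. Chebyshev's inequality gives $\PP(b\in\cC)\le\min\{1,C/(mh^2)\}$. Integrating over $b\in\cI$ proves (i).

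\textit{Part (ii).} We prove a completeness property by Laplace transforms, in the tradition of \citet{linnik1968}. We then deduce that the information for $\beta$ is zero, as \citet{chamberlain2010} does for binary panels.

Rescale group 1 so that $\beta=0$. All $\ell_k$ are then negative. Let $\pi$ be uniform on an open ball in $\mathcal H$ on which the $\ell_k$ are distinct. The scatter matrices $W=(W_0,W_1)$ of a cluster are sufficient. With respect to a fixed measure $\mu$, their density is proportional to $\exp\{-\tr(\Theta_0W_0+\Theta_1W_1)/2\}$, where $\Theta_g=\Sigma_g^{-1}$. Let $\bar\PP$ be the law of $W$ when $\eta\sim\pi$.

\textit{Step 1: if $g\in L^2(\bar\PP)$ and $\E_\eta g=0$ for $\pi$-almost every $\eta$, then $g=0$.}
Choose $\eta^*$ in the ball with $\E_{\eta^*}g^2<\infty$, and let $\Theta_0^*,\Theta_1^*$ be its precision matrices. By Cauchy--Schwarz,
\[
F(\Theta_0,\Theta_1)=\int g(W)\exp\{-\tr(\Theta_0W_0+\Theta_1W_1)/2\}\,d\mu
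\]
converges absolutely, and is therefore analytic, on $\mathcal O=\{\Theta_0\succ\Theta_0^*/2,\ \Theta_1\succ\Theta_1^*/2\}$.

By~\eqref{eq:two}, $\Theta_1^*-\Theta_0^*=L^*L^{*\top}$ for some $L^*\in\R^{p\times(p-1)}$. Simple generalized eigenvalues and their eigenvectors vary continuously. Hence for $(\Theta,L)$ near $(\Theta_0^*,L^*)$, the pair $(\Theta,\Theta+LL^\top)$ arises from $\beta=0$ and some $\eta$ near $\eta^*$. By continuity of $F$, we get $F(\Theta,\Theta+LL^\top)=0$ on an open set of $(\Theta,L)$. The domain $\{(\Theta,L):(\Theta,\Theta+LL^\top)\in\mathcal O\}$ is connected: first increase $\Theta$ to a large multiple of the identity, then shrink $L$ to zero. The identity therefore holds on all of this domain.

Let $\mathcal S$ be the cone of singular positive semidefinite matrices. Suppose first that $N_1<p$, so that $W_1\in\mathcal S$. Fix $\Theta\succ\Theta_1^*$. Let $\lambda$ be the image under $W\mapsto W_1$ of the signed measure $g\exp\{-\tr(\Theta W_0+\Theta W_1)/2\}\,d\mu$. It is supported on $\mathcal S$ and has exponential moments. Its Laplace transform $X\mapsto F(\Theta,\Theta+X)$ vanishes on $\mathcal S$. Expanding along rays gives
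\[
\int\{\tr(XW_1)\}^n\,\lambda(dW_1)=0\qquad(X\in\mathcal S,\ n\ge0).
\]
Integrating this identity over $X$ with respect to $\lambda$ gives $\|\int W_1^{\otimes n}\,d\lambda\|^2=0$. All moments of $\lambda$ vanish, and hence so does its Laplace transform. Since $\Theta$ ranges over an open set, $F$ vanishes on an open subset of $\mathcal O$. Uniqueness of Laplace transforms gives $g=0$. If instead $N_0<p$, apply the same argument to $W_0$ and $X\mapsto F(\Theta-X,\Theta)$, which vanishes for small $X\in\mathcal S$.

\textit{Step 2: a change in $\beta$ can be hidden by a change in $\pi$.}
Fix $h\in\R$ and a bounded function $v$ with $\int v\,d\pi=0$. For small $t$, let $\beta=th$ and $\eta\sim(1+tv)\pi$. The joint law of $\eta$ and the data of one cluster is differentiable in quadratic mean at $t=0$, with score $h\dot\ell+v(\eta)$. Here $\dot\ell=\frac12\sum_{k\le N_1}(e_k^2-1)$ is the Gaussian scale score of the sources in group 1. Differentiability in quadratic mean passes to the law of any statistic, with the score replaced by its conditional expectation \citep{lecam1988}. The law of $W$ thus has score $h\E(\dot\ell\mid W)+\E(v\mid W)$.

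If a mean-zero $g\in L^2(\bar\PP)$ is orthogonal to every $\E(v\mid W)$, then $\E_\eta g$ is constant almost everywhere, and the constant is zero. By Step~1, $g=0$. The functions $\E(v\mid W)$ are therefore dense among the mean-zero functions. Given $\epsilon>0$, choose $v$ so that the score has norm at most $\epsilon$.

At $t=m^{-1/2}$, the squared Hellinger distance from $\bar\PP$ is at most $(\epsilon^2+o(1))/m$. By subadditivity and sufficiency, the laws of $m$ independent clusters are within $\epsilon+o(1)$ in total variation. The set $\cC_m'$ covers $h/\sqrt m$ with probability at least $1-\alpha$ under the perturbed mixture. Since $\epsilon$ is arbitrary, under the unperturbed mixture
\[
\liminf_m\PP(h/\sqrt m\in\cC'_m\cap\cI)\ge1-\alpha\qquad\text{for every }h\in\R .
\]
By Fubini's theorem and Fatou's lemma,
\[
\sqrt m\,\E\Leb(\cC_m'\cap\cI)=\int_\R\PP(h/\sqrt m\in\cC_m'\cap\cI)\,dh\longrightarrow\infty .
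\]
The supremum over $\mathcal H^m$ is at least this average over $\pi^{\otimes m}$.
\end{proof}

\end{document}
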